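# Extension Domains for Utility Representations of Partial Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask from which sets $P\subseteq\mathbb R^k$ every bounded strictly increasing function can be extended to a strictly increasing function on $\mathbb R^k$. These sets are characterized by a finite covering condition, which for $k=1$ says that all gaps of $P$ are open. Compact convex sets and convex polyhedra satisfy it in every dimension. All closed convex sets satisfy it if and only if $k\le3$. We also study the ordinal problem, in which the function may first be composed with a strictly increasing transformation. A suitable transformation exists if and only if the function has countably many *critical levels*; contrary to an earlier claim, it need not exist when $k\ge2$. The sets on which it always exists are characterized for $k\le2$, for open sets, and for Borel functions on Borel sets.

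## 1. Introduction

An analyst usually chooses the set $P\subseteq\mathbb R^k$ of alternatives to be evaluated before learning the decision maker's utility. She would like to choose it so that any strictly increasing utility reported on $P$ is part of a strictly increasing utility on $\mathbb R^k$.

Chebotarev (2005) found a necessary and sufficient condition for a *given* function to have such an extension. He observed that on a Pareto set the condition reduces to boundedness requirements, and gave a subset of the line on which it does not. This raises the question of which sets behave like Pareto sets. We call them *extension domains*.

Theorem 1 describes all extension domains in $\mathbb R^k$. Section 3 applies it to convex sets, where the answer depends on the dimension. In particular, every closed convex subset of $\mathbb R^3$ is an extension domain, whereas a closed convex subset of $\mathbb R^4$ can carry a real-analytic increasing utility that no change of scale makes extendible.

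Section 4 allows changes of scale and reviews related work. The sets on which a suitable change always exists are characterized in the plane, among open sets, and for Borel data in any dimension. Section 5 treats abstract ordered sets. Continuity is required neither of the functions nor of their extensions.

## 2. Notation, definitions, and main results

For $x,y\in\mathbb R^k$, we write $x\le y$ if $x_i\le y_i$ for all $i$, and $x<y$ if $x\le y$ and $x\ne y$. For $T\subseteq\{1,\dots,k\}$, the projection of $x$ to $\mathbb R^T$ is $x_T$. Superscripts number the terms of sequences. Finite sets count as countable. We put
$$\sigma(s)=\frac1{1+e^{-s}},\qquad u(v)=\sigma(v_1+\dots+v_k).$$

Let $P\subseteq\mathbb R^k$ be nonempty. A function $f:P\to\mathbb R$ is *strictly increasing* if $p<q$ implies $f(p)<f(q)$. It is *extendible* if it is the restriction of a strictly increasing function on $\mathbb R^k$. Put
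$$L(x)=\{y\in P\mid y\le x\},\qquad U(x)=\{z\in P\mid z\ge x\},$$
$$a(x)=\sup f(L(x)),\qquad b(x)=\inf f(U(x)),$$
where $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The theorem of Chebotarev (2005) states that
$$f\text{ is extendible}\iff a(x)<b(x')\text{ whenever }x<x'.\tag{1}$$

If $f$ is strictly increasing, then $a(x)\le b(x')$ whenever $x\le x'$. We call $t\in\mathbb R$ a *critical level* of $f$ if $a(x)=b(x')=t$ for some $x<x'$. Thus $t$ is critical if and only if there are $x<x'$ and $y^n,z^n\in P$ such that
$$y^n\le x<x'\le z^n\ \text{ for all }n,\qquad f(y^n)\to t,\quad f(z^n)\to t.\tag{2}$$
By (1), a bounded strictly increasing function is extendible if and only if it has no critical levels.

**Definition 1.** $P$ is an *extension domain* if every bounded strictly increasing function on $P$ is extendible.

**Definition 2.** A *gate* is a pair $(p,q)$ of points of $P$ with $p<q$. A pair $(y,z)$ *passes through* this gate if $y\le p$ and $q\le z$.

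A *leak* is a sequence $(y^n,z^n)$ of pairs of points of $P$ such that

- (L1) there are $x<x'$ in $\mathbb R^k$ with $y^n\le x<x'\le z^n$ for all $n$;
- (L2) for every gate $(p,q)$, at least one of the sets $\{n\mid y^n\le p\}$ and $\{n\mid q\le z^n\}$ is finite.

**Theorem 1.** *For every nonempty $P\subseteq\mathbb R^k$, the following are equivalent.*

*(a) $P$ is an extension domain.*

*(b) Every strictly increasing function on $P$ that is bounded above on each $L(x)$ and bounded below on each $U(x)$ is extendible.*

*(c) $P$ has no leaks.*

*(d) For any $x<x'$ in $\mathbb R^k$, there is a finite set of gates such that every pair in $L(x)\times U(x')$ passes through one of them.*

Proofs are collected in Section 6. The boundedness conditions in (b) are necessary for extendibility, so (b) cannot be strengthened.

On a Pareto set, that is, a set without gates, $L(x)\times U(x')$ is always empty and (d) holds vacuously. This is the case settled by Chebotarev. Here are two cases in which one gate suffices. A *gap* of $P\subseteq\mathbb R$ is a bounded component of $\mathbb R\setminus P$ with more than one point.

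**Corollary 1.** *(a) A set $P\subseteq\mathbb R$ is an extension domain if and only if all its gaps are open intervals.*

*(b) Every closed sublattice of $\mathbb R^k$ is an extension domain.*

Compactness alone is not enough when $k\ge2$. For example, the set consisting of $(0,0)$, $(2,2)$, and the points $y^n=(1/n,-1/n)$ has the leak $(y^n,(2,2))$.

We will need to locate leaks. A subsequence of a leak is a leak, so every leak contains a *convergent* one, for which $y^n\to y$ and $z^n\to z$ in $[-\infty,+\infty]^k$. Put
$$T=\{i\mid y_i=z_i\},\qquad S=\{1,\dots,k\}\setminus T,\qquad w=y_T.\tag{3}$$
By (L1), $S\neq\emptyset$ and $w=x_T=x'_T$. We say that the leak *lies on the flat* $\{v\in\mathbb R^k\mid v_T=w\}$. For $T=\emptyset$, this flat is $\mathbb R^k$.

## 3. Extendibility of functions defined on convex sets

By a *polyhedron* we mean an intersection of finitely many closed half-spaces.

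**Theorem 2.** *(a) For every $k$, all compact convex sets and all polyhedra in $\mathbb R^k$ are extension domains.*

*(b) All convex subsets of $\mathbb R^k$ are extension domains if and only if $k=1$.*

*(c) All open convex subsets of $\mathbb R^k$ are extension domains if and only if $k\le2$.*

*(d) All closed convex subsets of $\mathbb R^k$ are extension domains if and only if $k\le3$.*

The following examples show that the bounds are exact.

**Example 1.** The convex set $\{v\in\mathbb R^2\mid v_1<0\}\cup(\{0\}\times[1,+\infty))$ has the leak $y^n=(-1/n,0)$, $z^n=(0,1)$.

**Example 2.** On the open half-space $P=\{v\in\mathbb R^3\mid v_1>v_2\}$, let
$$f(v)=v_1+v_2+\tanh(v_1-v_2)\,\sigma(v_3).$$
All partial derivatives of $f$ are positive on the convex set $P$, so $f$ is strictly increasing. For any $s\in\mathbb R$, the points
$$(s,s-\tfrac1n,0)\le(s,s,0)<(s,s,1)\le(s+\tfrac1n,s,1)$$
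satisfy (2) with $t=2s$. Hence every real number is a critical level.

**Example 3.** The set
$$P=\{v\in\mathbb R^4\mid v_1>v_2,\ (v_1-v_2)(v_4-v_3)\ge1\}$$
is closed and convex. The function $f(v)=v_1+v_2+\tanh(v_1-v_2)\,\sigma(v_3+v_4)$ has positive partial derivatives on $P$. Again every real number is a critical level, as is shown by
$$(s,s-\tfrac1n,-n,0)\le(s,s,0,0)<(s,s,1,0)\le(s+\tfrac1n,s,1,n+1).$$

Examples 2 and 3 carry over to higher dimensions: replace $P$ by $P\times\mathbb R^m$ and add the sum of the new coordinates to $f$.

## 4. The domain problem in the context of utility theory

The theory of continuous monotone extensions goes back to Nachbin (1965). Hüsseinov (2010) and Evren and Hüsseinov (2021) obtained strictly monotone extensions of continuous functions defined on closed or compact sets. Chebotarev (2022) carried criterion (1) over to preordered sets. Ok (2023) characterized the ordered metric spaces in which all nondecreasing Lipschitz functions extend with the same constant. Dovgoshey (2013) studied when all isotone maps between posets extend; for bounded real functions, that nonstrict problem imposes no condition on the domain. To our knowledge, the domains for the strict problem have not been described before.

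The condition in Corollary 1(a) is the one that appears in the gap lemma of Debreu (1964). Condition (d) of Theorem 1 can therefore be read as a $k$-dimensional form of having only open gaps.

If only the preference order matters, one may change the scale of $f$ before extending it.

**Definition 3.** A strictly increasing $f:P\to\mathbb R$ is *ordinally extendible* if $\varphi\circ f$ is extendible for some strictly increasing $\varphi:f(P)\to\mathbb R$. The set $P$ is an *ordinal extension domain* if every strictly increasing function on $P$ is ordinally extendible.

Every extension domain is an ordinal one, as $\varphi=\arctan$ shows. The proposition in Section 4 of Chebotarev (2005) asserts, in our terms, that every $P\subset\mathbb R^k$ is an ordinal extension domain. This is true only for $k=1$. The error does not affect (1).

**Proposition 1.** *A strictly increasing function is ordinally extendible if and only if its set of critical levels is countable.*

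So the functions in Examples 2 and 3 are not ordinally extendible. A closed discrete subset of the plane also gives a counterexample.

**Example 4.** Let $P=\{(\sin n,n)\mid n\in\mathbb Z\}$ and $f(v)=v_1$. The numbers $\sin n$ are distinct, so $f$ is strictly increasing. They are dense in $[-1,1]$ both for $n\le0$ and for $n\ge1$. Hence $a(t,0)=b(t,1)=t$ for every $t\in(-1,1)$.

The obstruction in the ordinal problem is a continuous family of leaks that survives perturbations of the parameter.

**Definition 4.** A *crack* in $P$ consists of a nonempty proper subset $T$ of $\{1,\dots,k\}$, an uncountable compact set $K\subset\mathbb R^T$, and continuous maps $y^n,z^n:K\to P$, $n\in\mathbb N$, such that for every $w\in K$:

- (C1) the sequence $(y^n(w),z^n(w))$ satisfies (L1), and both $y^n(w)_T$ and $z^n(w)_T$ tend to $w$;
- (C2) the sequence $(y^n(w^n),z^n(\tilde w^n))$ satisfies (L2) whenever $w^n\to w$ and $\tilde w^n\to w$ in $K$.

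**Theorem 3.** *(a) If $P$ has a crack, then some Borel function on $\mathbb R^k$ restricts to a strictly increasing function on $P$ that is not ordinally extendible.*

*(b) If $P$ is a Borel set without cracks, then every strictly increasing Borel function on $P$ is ordinally extendible.*

*(c) If $k\le2$, then an arbitrary set $P$ is an ordinal extension domain if and only if it has no cracks.*

For open sets there is a simpler test, and smoothness of the utility does not help.

**Definition 5.** Let $T$ be a proper subset of $\{1,\dots,k\}$ and $w\in\mathbb R^T$. A *corridor* on the flat $\{v\mid v_T=w\}$ is a pair $y,z\in[-\infty,+\infty]^k$ such that

- $y_T=z_T=w$, and $y_i<z_i$ for $i\notin T$;
- no $v\in P$ satisfies $y\le v\le z$;
- $y$ is a limit of points $v\in P$ with $v_T\le w$, and $z$ is a limit of points $v\in P$ with $v_T\ge w$.

**Theorem 4.** *An open set $P\subseteq\mathbb R^k$ is an extension domain if and only if it has no corridors. Moreover, for open $P$ the following are equivalent.*

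*(a) $P$ is an ordinal extension domain.*

*(b) The corridors of $P$ lie on countably many flats.*

*(c) $P$ has no cracks.*

*(d) Every nondecreasing $C^\infty$ function on $\mathbb R^k$ whose partial derivatives are positive on $P$ has an ordinally extendible restriction to $P$.*

Without openness, counting flats does not decide the question. Let $D\subset\mathbb R$ be a Bernstein set, so that neither $D$ nor its complement contains an uncountable compact set, and let $P=(\mathbb R\setminus D)\times\mathbb R$. Every line $v_1=w$ with $w\in D$ carries a leak and a corridor. However, a crack would require $T=\{1\}$ and $K\subseteq D$, since every other vertical or horizontal segment contains a gate. By Theorem 3(c), $P$ is an ordinal extension domain.

**Corollary 2.** *The table lists exactly the dimensions in which all subsets of $\mathbb R^k$ of a given class have the indicated property.*

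| Class of sets | Extension domain | Ordinal extension domain |
|---|---|---|
| arbitrary | none | $k=1$ |
| convex | $k=1$ | $k\le2$ |
| open convex | $k\le2$ | $k\le2$ |
| closed convex | $k\le3$ | $k\le3$ |
| compact convex or polyhedral | all $k$ | all $k$ |

## 5. Extension domains in arbitrary ordered sets

Let $X$ be a partially ordered set that admits a strictly increasing function $u:X\to(0,1)$. Critical levels and Definitions 1–3 make sense with $X$ in place of $\mathbb R^k$.

**Theorem 5.** *A nonempty set $P\subseteq X$ is an extension domain if and only if it has no leaks. Proposition 1 holds in $X$. Condition (d) of Theorem 1 is sufficient for $P$ to be an extension domain, but for some $X$ it is not necessary.*

Thus the finite covering criterion depends on the structure of $\mathbb R^k$, while the criterion by leaks does not. It would be interesting to describe the ordered sets in which the two agree. We also leave open the characterization of ordinal extension domains for $k\ge3$ when $P$ is not open and non-Borel sets or functions are admitted.

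## 6. Proofs

A set $W$ is *increasing* if $v\in W$ and $v'\ge v$ imply $v'\in W$. Summing the indicators of countably many increasing sets is a standard way to construct utilities; see, e.g., Hack, Braun and Gottwald (2022). Below, the sets are chosen so that none of them separates the late terms of a given leak.

For a convergent leak, with the notation (3), put
$$B=\{v\in\mathbb R^k\mid v_T=w,\ y_i<v_i<z_i\text{ for }i\in S\}.$$
Every $v\in B$ satisfies $y^n\le v\le z^n$ for large $n$. By (L2), *$B$ contains no gate*.

**Lemma 1.** *Let $f$ be strictly increasing. For every critical level $t$, there is a convergent leak satisfying (2). The leaks lying on any one flat account for at most countably many critical levels.*

*Proof.* Take sequences as in (2). If both sets in (L2) were infinite for a gate $(p,q)$, we would have $f(p)\ge t\ge f(q)$, which is impossible. So the sequences form a leak, and we pass to a convergent subsequence.

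Choose $v\in B$ with $v_S$ rational. Then $t\le a(v)\le b(v)\le t$, so $t=a(v)$. A flat contains only countably many points with $v_S$ rational. ∎

**Proof of Theorem 1.** (b)⇒(a) is trivial.

(a)⇒(c). Suppose that $(y^n,z^n)$ is a leak. For $N\in\mathbb N$ and $r\in\mathbb Q$, define the increasing sets
$$W=\{v\mid u(v)>r\}\cup\{v\mid v\ge y^n\text{ for some }n\ge N\},$$
$$W'=\{v\mid u(v)>r\}\setminus\{v\mid v\le z^n\text{ for some }n\ge N\}.$$
For $n\ge N$, both $y^n$ and $z^n$ belong to $W$, and neither belongs to $W'$. Enumerate all these sets as $W_1,W_2,\dots$, and put $f=\sum_j2^{-j}\mathbf 1_{W_j}$. By dominated convergence, $f(z^n)-f(y^n)\to0$.

Let $(p,q)$ be a gate, and choose $r$ with $u(p)<r<u(q)$. By (L2), there is $N$ such that either $y^n\not\le p$ for all $n\ge N$, or $q\not\le z^n$ for all $n\ge N$. In the first case $W$ contains $q$ but not $p$. In the second case $W'$ does. So $f$ is bounded and strictly increasing on $P$.

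A strictly increasing extension $F$ of $f|_P$ would give $f(z^n)-f(y^n)\ge F(x')-F(x)>0$ for all $n$. Hence there is none.

(c)⇒(d). We use a variant of the classical split interval. Order
$$\widehat{\mathbb R}=\{-\infty\}\cup(\mathbb R\times\{-1,0,1\})\cup\{+\infty\}$$
lexicographically, and identify $s\in\mathbb R$ with $(s,0)$. This chain is complete, so it is compact in the order topology. It is also first countable. Each real $s$ has an immediate predecessor and an immediate successor, so the rays $\{\eta\le s\}$ and $\{\eta\ge s\}$ are both open and closed. Consequently, for every gate, the set
$$G_{p,q}=\{(\eta,\zeta)\in\widehat{\mathbb R}^k\times\widehat{\mathbb R}^k\mid\eta\le p,\ q\le\zeta\}$$
is open.

Suppose that (d) fails for $x<x'$. By compactness, the closure of $L(x)\times U(x')$ contains a point $(\eta,\zeta)$ outside all the sets $G_{p,q}$. Choose pairs $(y^n,z^n)\in L(x)\times U(x')$ converging to it. For every gate, $\eta\not\le p$ or $q\not\le\zeta$. Both conditions are open, so (L2) holds and the sequence is a leak.

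(d)⇒(b). Let $x<x'$. If $L(x)$ or $U(x')$ is empty, the boundedness assumptions give $a(x)<b(x')$. Otherwise, with the gates $(p^j,q^j)$ provided by (d),
$$b(x')-a(x)\ge\min_j\big(f(q^j)-f(p^j)\big)>0.$$
Now apply (1). ∎

**Proof of Corollary 1.** (a) If a gap with endpoints $c<d$ is not open, then $P\cap[c,d]$ has at most one point. Points $y^n\le c$ and $z^n\ge d$ of $P$ tending to $c$ and $d$ then form a leak.

Conversely, let all gaps be open, and let $x<x'$ with $L(x)$ and $U(x')$ nonempty. If $[x,x']$ contains two points of $P$, they form the required gate. Otherwise $[x,x']$ contains a nondegenerate subinterval of a gap, and the endpoints of that gap form the required gate.

(b) If nonempty, $L(x)$ is closed, bounded above, and stable under coordinatewise maxima. So it has a greatest element $p$. Similarly, a nonempty $U(x')$ has a least element $q$. The gate $(p,q)$ suffices. ∎

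**Proof of Theorem 2.** The negative statements follow from Examples 1–3, Lemma 1, and Theorem 1. For the positive ones, suppose that a convex set $P$ has a convergent leak. Put $m^n(\theta)=(1-\theta)y^n+\theta z^n\in P$.

*Step 1.* There are no points $p^n,q^n\in P$ on the flat of the leak of the form
$$p^n=(1-\varepsilon_n)\,m^n(\tfrac13)+o(1),\qquad q^n=(1-\varepsilon_n)\,m^n(\tfrac23)+o(1),\qquad\varepsilon_n\to0.\tag{4}$$
Indeed, let $i\in S$. If $y_i$ and $z_i$ are finite, then $p_i^n$ and $q_i^n$ converge to interior points of $(y_i,z_i)$. If exactly one endpoint is infinite, they tend to that endpoint. If both are infinite, the interval is $\mathbb R$. In all cases $p^n_i,q^n_i\in(y_i,z_i)$ for large $n$. Moreover, $q_i^n-p_i^n\to(z_i-y_i)/3>0$. So $(p^n,q^n)$ would be a gate in $B$ for large $n$.

In particular, $T\ne\emptyset$. This settles $k=1$.

*Step 2.* If $P$ is compact, then $(2y+z)/3$ and $(y+2z)/3$ form a gate in $B$, which is impossible.

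If $P$ is a polyhedron, its projection $P_T$ to $\mathbb R^T$ is closed and hence contains $w$. By the theorem of Hoffman (1952), the distance from a point to the solution set of a fixed consistent finite system of linear inequalities is at most a constant times the largest violation. Hence the distance from $m^n(\theta)$ to $\{v\in P\mid v_T=w\}$ tends to zero. This contradicts Step 1 and proves (a).

*Step 3.* The point $w$ is not interior to $P_T$. Otherwise there is a bounded set $Q\subseteq P$ whose projection contains a closed ball of radius $\rho>0$ about $w$. Choose positive $\varepsilon_n\to0$ with $\|m^n(\theta)_T-w\|\le\rho\varepsilon_n$ for $\theta=\frac13,\frac23$. For large $n$, choose $c^n(\theta)\in Q$ with
$$c^n(\theta)_T=w+\frac{1-\varepsilon_n}{\varepsilon_n}\big(w-m^n(\theta)_T\big).$$
The points $(1-\varepsilon_n)m^n(\theta)+\varepsilon_nc^n(\theta)$ lie in $P$ and on the flat, and they have the form (4). This contradicts Step 1.

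If $|T|=1$, then $P_T$ is an interval, and it contains $w$ because $y^n_T\le w\le z^n_T$. Therefore
$$|T|=1\ \Longrightarrow\ w\text{ is the least or the greatest element of }P_T.\tag{5}$$
This is impossible for open $P$, which proves (c).

*Step 4.* From now on, $P$ is closed. Suppose that $S=\{i\}$. For $y_i<s<z_i$ and large $n$, the segment $[y^n,z^n]$ contains a point with $i$th coordinate $s$. These points converge to the corresponding point of $B$. So $B\subseteq P$, which is impossible.

The only case left for $k\le3$ is $k=3$, $|T|=1$. Let $T=\{1\}$. By (5), after replacing $P$ by $-P$ if necessary, we may assume that $w=\max P_T$. Then $z_1^n=w$ for all $n$.

If $y$ is finite, then $y\in P$, and the points $(2y+z^n)/3$ and $(y+2z^n)/3$ contradict Step 1.

Otherwise, along a subsequence, $y^n/\|y^n\|\to-d$, where $d\ge0$, $\|d\|=1$, and $d_i>0$ only if $y_i=-\infty$. In particular, $d_1=0$. Since $P$ is closed and convex, $P-\lambda d\subseteq P$ for all $\lambda\ge0$.

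If $d_2,d_3>0$, then $z^1-\lambda d\in B\cap P$ for all large $\lambda$, and $B$ contains a gate.

Otherwise we may assume that $d=(0,1,0)$. With $x'$ as in (L1), we have $(w,x'_2,z_3^n)\in P$ for all $n$. By closedness,
$$q=(w,\,x_2',\,\inf_nz_3^n)\in P.$$
Now $q\le z^n$ for all $n$. Also $y^n\le q-d$ for large $n$, since $y_2^n\to-\infty$ and $y_3^n\le x_3'\le q_3$. The gate $(q-d,q)$ violates (L2). This proves (d). ∎

**Proof of Proposition 1.** Necessity is an adaptation of the argument of Debreu (1954) for the lexicographic order. Let $F$ be a strictly increasing extension of $\varphi\circ f$. For each critical level $t$, choose $x^t<\tilde x^t$ with $a(x^t)=b(\tilde x^t)=t$. If $s<t$ are critical, there are $z\in U(\tilde x^s)$ and $y\in L(x^t)$ with $f(z)<f(y)$. Hence
$$F(\tilde x^s)\le F(z)<F(y)\le F(x^t).$$
The nonempty intervals $(F(x^t),F(\tilde x^t))$ are thus pairwise disjoint, so there are countably many of them.

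Conversely, let $c_1,c_2,\dots$ be the critical levels, and put
$$\varphi(t)=\arctan t+\sum_j2^{-j}\operatorname{sign}(t-c_j).$$
This function is bounded and strictly increasing, and $\varphi(c_j-)<\varphi(c_j)<\varphi(c_j+)$. Let $x<x'$, with $L(x)$ and $U(x')$ nonempty. We claim that
$$\sup\varphi(f(L(x)))<\inf\varphi(f(U(x'))).$$
This is clear if $a(x)<b(x')$. Otherwise $a(x)=b(x')=c_j$ for some $j$. Since $f$ is strictly increasing, it cannot take the value $c_j$ on both $L(x)$ and $U(x')$. One of the two jumps of $\varphi$ at $c_j$ then gives the inequality.

So $\varphi\circ f$ is bounded and has no critical levels. Hence it is extendible. ∎

**Proof of Corollary 2.** The middle column follows from Corollary 1(a) and Theorem 2. The negative statements in the last column follow from Examples 2–4 and Proposition 1.

For $k=1$, there is only one flat. For a convex set in the plane, Step 1 above and (5) leave at most four flats on which a leak can lie. In both cases Lemma 1 and Proposition 1 apply. The remaining entries follow from the middle column. ∎

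The next lemma is a standard fact of descriptive set theory.

**Lemma 2.** *Let $E$ be a Borel subset of a Polish space, and let $\pi:E\to\mathbb R^T$ be continuous with uncountable range. Then $\pi$ has a continuous right inverse on some uncountable compact set $K\subseteq\pi(E)$.*

*Proof.* We refer to Kechris (1995). The uncountable analytic set $\pi(E)$ contains a Cantor set $K_0$ (Theorem 29.1). By the Jankov–von Neumann theorem (18.1) and the Baire property of analytic sets (21.6), $\pi$ has a Baire measurable right inverse on $K_0$. Its restriction to some dense $G_\delta$ subset of $K_0$ is continuous (8.38). That subset contains a Cantor set. ∎

**Lemma 3.** *Suppose that $P$ has a crack and that $f_0$ is strictly increasing on $P$. Suppose also that for every $w\in K$, the sequences $f_0(y^n(w))$ and $f_0(z^n(w))$ have a common finite limit $t(w)$. Then at least one of the functions $f_0(v)$ and $f_0(v)+v_i$, $i\in T$, is not ordinally extendible.*

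*Proof.* By (C1) and (2), these functions have the critical levels $t(w)$ and $t(w)+w_i$, respectively. If each of these expressions took only countably many values, so would each $w_i$, and $K$ would be countable. Apply Proposition 1. ∎

**Proof of Theorem 3.** (a) We localize the construction used for Theorem 1. Put $\ell(v)=\sum_{i\in T}v_i$. For an open box $V\subset\mathbb R^T$ with rational vertices, let
$$\chi_V(\xi)=\min\{1,\operatorname{dist}(\xi,\mathbb R^T\setminus V)\},$$
where the distance is taken in the $\ell_1$ norm. For $N\in\mathbb N$ and $r\in\mathbb Q$, put
$$W=\{u>r\}\cup\{v\mid v\ge y^n(w)\text{ for some }n\ge N,\ w\in K\cap V\},$$
$$W'=\{u>r\}\setminus\{v\mid v\le z^n(w)\text{ for some }n\ge N,\ w\in K\cap V\}.$$
These sets are increasing. They are Borel because $K\cap V$ is $\sigma$-compact and the maps $y^n,z^n$ are continuous.

Enumerate all the functions $\chi_V(v_T)\mathbf 1_W(v)$ and $\chi_V(v_T)\mathbf 1_{W'}(v)$ as $g_1,g_2,\dots$. Since $\chi_V$ is nonnegative and 1-Lipschitz, each $g_j+\ell$ is nondecreasing on $\mathbb R^k$. Define the Borel function
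$$f_0=\ell+\sum_{j\ge1}2^{-j}(g_j+\ell).$$

Fix $w\in K$ and $j$. If $w\in V$, the indicator in $g_j$ takes one and the same value at $y^n(w)$ and $z^n(w)$ for all $n\ge N$. If $w\notin V$, then $\chi_V(w)=0$. In either case, (C1) shows that $g_j(y^n(w))$ and $g_j(z^n(w))$ have a common limit. By dominated convergence, the same holds for $f_0$.

It remains to check that $f_0(p)<f_0(q)$ for every gate. If $p_T\ne q_T$, this follows from $\ell(p)<\ell(q)$. Let $p_T=q_T=\xi$. We claim that there are $N$ and $V\ni\xi$ for which one of the following holds:

- $y^n(w)\not\le p$ for all $n\ge N$ and $w\in K\cap V$;
- $q\not\le z^n(w)$ for all $n\ge N$ and $w\in K\cap V$.

If $\xi\notin K$, take $V$ disjoint from $K$. Suppose that $\xi\in K$ and the claim fails. Shrinking $V$ and increasing $N$, we find $w^n\to\xi$ with $y^n(w^n)\le p$ infinitely often; at unused indices we put $w^n=\xi$. Likewise we find $\tilde w^n\to\xi$ with $q\le z^n(\tilde w^n)$ infinitely often. This contradicts (C2).

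Choose $r$ with $u(p)<r<u(q)$. Then $W$ or $W'$ contains $q$ but not $p$. So $g_j(q)-g_j(p)=\chi_V(\xi)>0$ for some $j$, and $f_0(p)<f_0(q)$. Lemma 3 completes the proof of (a).

(b) Let $f$ be strictly increasing and Borel, with uncountably many critical levels. By Lemma 1, the corresponding leaks lie on uncountably many flats. Uncountably many of these flats share the same $T$, which is then nonempty and proper.

Let $E$ be the set of tuples $(w,t,x,x',(y^n),(z^n))$ such that
$$y^n,z^n\in P,\qquad y^n\le x<x'\le z^n,\qquad y^n_T\to w,\quad z^n_T\to w,$$
$$|f(y^n)-t|\le\tfrac1n,\qquad|f(z^n)-t|\le\tfrac1n.$$
This set is Borel. Passing to subsequences of the leaks, we see that its projection to the coordinate $w$ is uncountable. Lemma 2 gives an uncountable compact set $K$ and continuous maps $t(w)$, $y^n(w)$, $z^n(w)$ on it that satisfy (C1).

If $w^n\to w$ and $\tilde w^n\to w$, then both $f(y^n(w^n))$ and $f(z^n(\tilde w^n))$ tend to $t(w)$. A gate violating (C2) would therefore have $f(p)\ge t(w)\ge f(q)$, which is impossible. So $P$ has a crack. By Proposition 1, this proves (b).

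(c) For $k=1$, there are no cracks, and Corollary 2 applies. Let $k=2$. In view of (a), it suffices to find a crack when some strictly increasing $f$ has uncountably many critical levels.

Use Lemma 1 and interchange the coordinates if necessary. Then uncountably many critical levels $t$ come from leaks on lines $v_1=w$ whose sets $B$ contain $(w,\alpha)$ and $(w,\beta)$, for one fixed pair of rationals $\alpha<\beta$. For these levels,
$$t=a(w,\alpha)=b(w,\beta).$$
The functions $a(\cdot,\alpha)$ and $b(\cdot,\beta)$ are nondecreasing. After discarding countably many levels, we may assume that both are continuous at each such $w$.

Choose a countable $P_0\subseteq P$ such that replacing $f$ by $f|_{P_0}$ changes neither function at rational arguments. By monotonicity, it does not change them at their continuity points either. So $f|_{P_0}$ has uncountably many critical levels.

Now repeat the proof of (b), requiring $y^n,z^n\in P_0$ in the definition of $E$. The set $E$ is Borel because $P_0$ is countable. The verification of (C2) applies to all gates of $P$, since $f$ is strictly increasing on $P$. ∎

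**Proof of Theorem 4.** Consider a convergent leak in the open set $P$. If $B$ met $P$, it would contain a gate. So $P$ misses $B$, and hence its closure. Thus the limit $(y,z)$ is a corridor on the same flat.

Conversely, given a corridor, choose $x<x'$ on its flat with $y_i<x_i<x'_i<z_i$ for $i\notin T$. Take sequences approaching $y$ and $z$ as in Definition 5. They satisfy (L1) from some index on. They satisfy (L2), since a violating gate would lie between $y$ and $z$. The first assertion now follows from Theorem 1.

Lemma 1 and Proposition 1 give (b)⇒(a). Theorem 3(a) gives (a)⇒(c), and (a)⇒(d) is immediate. We assume that (b) fails and show that both (c) and (d) fail.

Fix a set $T$ shared by uncountably many flats carrying corridors, and a metric on $[-\infty,+\infty]^k$. Consider the tuples $(w,y,z,x,x',(y^n),(z^n))$ in which $(y,z)$ is a corridor on $\{v_T=w\}$, the points $y^n,z^n\in P$ lie within $1/n$ of $y,z$, respectively, and $y^n\le x<x'\le z^n$.

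These tuples form a Borel set. Indeed, the third condition in Definition 5 follows from the conditions on the sequences, and the second is a $G_\delta$ condition because $P$ is $\sigma$-compact. Lemma 2 gives an uncountable compact $K$ and continuous maps $y(w)$, $z(w)$, $y^n(w)$, $z^n(w)$ on it. Condition (C1) holds. If $w^n\to w$ and $\tilde w^n\to w$, then $y^n(w^n)\to y(w)$ and $z^n(\tilde w^n)\to z(w)$. A gate violating (C2) would lie between $y(w)$ and $z(w)$, which is impossible. So $P$ has a crack.

To refute (d), fix a nondecreasing $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that is positive exactly on $(0,+\infty)$. For each $p\in P$, we choose an open neighborhood $V$ of $p_T$ and a function $g$. If $p_T\in K$, then $p$ does not lie between $y(p_T)$ and $z(p_T)$, so one of the following cases applies.

- If $p_T\notin K$, take $V$ disjoint from $K$, and $g=u$.
- If $p_i<r<y_i(p_T)$ for some $i\notin T$ and $r\in\mathbb R$, take $V$ such that $y_i(w)>r$ on $K\cap V$. Put $g(v)=1-\psi(r-v_i)(1-u(v))$.
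- If $z_i(p_T)<r<p_i$ for some $i\notin T$ and $r\in\mathbb R$, take $V$ such that $z_i(w)<r$ on $K\cap V$. Put $g(v)=\psi(v_i-r)\,u(v)$.

In each case $g:\mathbb R^k\to[0,1]$ is smooth and nondecreasing, with positive partial derivatives at $p$. For $w\in K\cap V$ and large $n$, it takes one fixed value, $1$ or $0$, at both $y^n(w)$ and $z^n(w)$.

Let $\chi:\mathbb R^T\to[0,1]$ be smooth, with compact support in $V$ and $\chi(p_T)=1$. Let $M>\max_i\sup|\partial_i\chi|$, and put
$$h_p(v)=\chi(v_T)\,g(v)+M\sum_{i\in T}v_i.$$
The partial derivatives of $h_p$ are nonnegative everywhere and positive on a neighborhood of $p$. For every $w\in K$, the sequences $h_p(y^n(w))$ and $h_p(z^n(w))$ have a common finite limit.

Countably many of these neighborhoods cover $P$. Let $h_j$ and $M_j$ be the corresponding functions and constants. Choose $\varepsilon_j>0$ so small that $\sum_j\varepsilon_j(1+M_j)<\infty$ and that $f_0=\sum_j\varepsilon_jh_j$ converges locally uniformly with all derivatives.

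Then $f_0$ is smooth and nondecreasing on $\mathbb R^k$, with positive partial derivatives on $P$. In particular, it is strictly increasing on $P$. By dominated convergence it satisfies the hypothesis of Lemma 3. The function supplied by that lemma violates (d). ∎

**Proof of Theorem 5.** We first check that a bounded strictly increasing $f:P\to[c,d]$ without critical levels extends to $X$. We use the interpolation between $a$ and $b$ introduced by Chebotarev (2005). Put
$$\bar a=\max\{a,c-1\},\qquad\bar b=\min\{b,d+1\},\qquad F=(1-u)\bar a+u\bar b.$$
Then $F=f$ on $P$. For $x<x'$,
$$
\begin{aligned}
F(x')-F(x)={}&(1-u(x'))\big(\bar a(x')-\bar a(x)\big)+u(x')\big(\bar b(x')-\bar b(x)\big)\\
&+\big(u(x')-u(x)\big)\big(\bar b(x)-\bar a(x)\big).
\end{aligned}
$$
All three terms are nonnegative. If they all vanish, then $\bar a(x)=\bar b(x')$. This common value lies in $[c,d]$, so it is a critical level. Hence $F$ is strictly increasing.

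A critical level produces a leak, as in Lemma 1. So a set without leaks is an extension domain. The proofs of (a)⇒(c) in Theorem 1 and of Proposition 1 apply to $X$ unchanged. Condition (d) excludes critical levels by the inequality in the proof of (d)⇒(b).

To see that (d) is not necessary, take an infinite maximal family $\mathcal A$ of infinite subsets of $\mathbb N$ with pairwise finite intersections. Let
$$X=\mathbb N\cup\mathcal A\cup\{x,x',z\},\qquad P=\mathbb N\cup\mathcal A\cup\{z\}.$$
Regard $\mathbb N$ as an antichain, and generate the order by $n<A$ for $n\in A\in\mathcal A$, by $A<z$, and by $n<x<x'<z$ for all $n$. This poset has finite height, so it admits a strictly increasing function into $(0,1)$.

We have $L(x)\times U(x')=\mathbb N\times\{z\}$. The numbers $n$ for which $(n,z)$ passes through a given gate form a singleton or a member of $\mathcal A$. Finitely many such sets cannot cover $\mathbb N$, because $\mathcal A$ is infinite. So (d) fails.

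Now let $y^n\le\xi<\xi'\le z^n$, with $y^n,z^n\in P$. Put $q=\xi'$ if $\xi'\in P$, and $q=z$ otherwise. Then $\xi<q\le z^n$ for all $n$. If $\xi\in P$, the gate $(\xi,q)$ violates (L2). Otherwise $q=z$ and all $y^n$ belong to $\mathbb N$. Either some value $p$ occurs infinitely often among the $y^n$, or, by maximality, infinitely many $y^n$ belong to some $p\in\mathcal A$. In both cases the gate $(p,z)$ violates (L2). So $P$ has no leaks and is an extension domain. ∎
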